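# A Short Convergence Proof for Categorical Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical distributional reinforcement learning (CDRL) estimates return distributions on a fixed grid. Rowland et al. (2018) proved that its tabular algorithms, run with mixture updates, converge almost surely for both evaluation and control. We give a short, self-contained proof of both theorems at full strength. It rests on two observations: linear interpolation does not increase Lipschitz constants, and a Robbins–Monro average is asymptotically no larger than the conditional means of its inputs. Together they show that the limiting error $L$ satisfies $L\le\gamma L$. The proof uses no Hilbert-space projection, stochastic dominance, induction over random times or coupling, and it cites no stochastic approximation theorem.

## 1 INTRODUCTION

Distributional reinforcement learning estimates the law of an agent's return. The categorical approach of Bellemare et al. (2017) represents this law on a finite grid, and projects each sampled Bellman target back onto the grid. Its basic guarantee is the almost-sure convergence of categorical policy evaluation, proved by Rowland et al. (2018, Theorem 1) and extended in their Theorem 2 to categorical Q-learning.

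Their proof first identifies the categorical projection as an orthogonal projection for the Cramér distance. It then adapts the monotone argument of Tsitsiklis (1994), trapping the iterates between two sequences of envelopes by induction over random times. The control case adds the convergence theorem for ordinary Q-learning and a coupling of two algorithms. Achab et al. (2023) follow the same monotone route for a one-step variant.

The simplest later proof that we know for evaluation is that of Bellemare et al. (2023, Chapter 6). It dispenses with monotonicity, transferring the Cramér contraction to Euclidean coordinates and applying a general convergence theorem. That theorem is itself proved by induction over random times, in the manner of Bertsekas and Tsitsiklis (1996). Wiltzer et al. (2024) also pass to Euclidean coordinates, for multivariate rewards. The finite-sample analyses of Peng et al. (2024) and Kaya and Hashemi (2026) give rates, but for particular sampling models and stepsizes.

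In this paper we replace the induction and the coupling by one inequality about a single averaged sequence (Lemma 2). The inequality involves no operator and assumes no drift condition. For this reason it applies unchanged to policy evaluation, to the expected returns in control, and to the distributions in control. We also replace the Cramér geometry by a one-line calculation with Lipschitz test functions (Proposition 1).

Our contribution is the resulting proof; its individual devices have precedents. Rowland et al. (2018) remark that the projected operator contracts in the 1-Wasserstein distance, and Peng et al. (2024, proof of Lemma B.4) prove that the projection is non-expansive in this distance. The duality between splitting mass and interpolating functions is familiar in quantisation (Pagès and Wilbertz, 2012). Adding the tail of a noise series to the iterate is the perturbed-state device of stochastic approximation (Kushner and Yin, 2003), and bounding a limit superior by a fraction of itself is a standard argument in analysis.

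Lemma 2 takes the place of the scalar convergence lemmas of Jaakkola et al. (1994) and Singh et al. (2000), the latter of which allows a vanishing perturbation. For ordinary Q-learning, elementary treatments are given by Regehr and Ayoub (2021) and by Belomestny et al. (2026), who also start from convergence of the noise series. In the control case, the plan of treating the means first is taken from Rowland et al. (2018).

Section 2 fixes notation and lists the textbook facts we use. Section 3 specifies the algorithms, Section 4 states the results, and Section 5 compares the proofs. Complete proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Markov decision processes

Let $\mathcal X$ and $\mathcal A$ be finite sets of states and actions, and write $s=(x,a)$ for an element of $\mathcal S=\mathcal X\times\mathcal A$. The kernel $p(\cdot\mid s)\in\mathscr P(\mathbb R\times\mathcal X)$ gives the joint law of the reward and the next state, and $\gamma\in[0,1)$ is the discount factor. We impose no moment condition on rewards.

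For a policy $\pi:\mathcal X\to\mathscr P(\mathcal A)$, let $\mathbb E_s^\pi$ denote expectation over $(R,X')\sim p(\cdot\mid s)$ and $A'\sim\pi(\cdot\mid X')$, and put $S'=(X',A')$.

### 2.2 The distributional Bellman operator

A return distribution function is a collection $\eta=(\eta^s)_{s\in\mathcal S}$ of probability measures on $\mathbb R$. With $f_{r,\gamma}(y)=r+\gamma y$ and $\#$ denoting pushforward, the distributional Bellman operator is

$$(\mathcal T^\pi\eta)^s=\mathbb E_s^\pi\big[(f_{R,\gamma})_\#\eta^{S'}\big].$$

We write $\nu(\phi)=\int\phi\,\mathrm d\nu$, and $F_\nu$ for the cumulative distribution function of $\nu$. The Cramér distance and its supremum version are given by

$$\ell_2^2(\mu,\nu)=\int_{\mathbb R}(F_\mu(y)-F_\nu(y))^2\,\mathrm dy,\qquad \overline\ell_2(\eta,\eta')=\max_s\ell_2(\eta^s,\eta'^s).$$

### 2.3 Standard facts

Beyond elementary measure theory and Banach's fixed point theorem, we use two facts.

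**(F1)** If $(\xi_t)$ is a real martingale difference sequence with $\sum_t\mathbb E[\xi_t^2]<\infty$, then $\sum_t\xi_t$ converges almost surely (Williams, 1991, Section 12.1).

**(F2)** If rewards are integrable, the optimal action-value function satisfies

$$Q^*(s)=\mathbb E_{(R,X')\sim p(\cdot\mid s)}\big[R+\gamma\max_aQ^*(X',a)\big],$$

and every policy that is greedy for $Q^*$ is optimal (Puterman, 1994, Section 6.2). This fact is needed only for control.

## 3 CATEGORICAL POLICY EVALUATION AND CATEGORICAL Q-LEARNING

### 3.1 Parametrisation and projection

Fix a grid $z_1<\dots<z_K$, not necessarily evenly spaced. Put $I=[z_1,z_K]$, and let $\mathcal P$ be the set of probability measures on the grid.

Let $h_i:\mathbb R\to[0,1]$ equal $1$ at $z_i$ and $0$ at the other grid points, be affine on each $[z_j,z_{j+1}]$, and be constant on $(-\infty,z_1]$ and on $[z_K,\infty)$. The categorical projection is

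$$\Pi_{\mathcal C}\nu=\sum_{i=1}^K\nu(h_i)\,\delta_{z_i}\in\mathcal P. \tag{1}$$

It acts on return distribution functions componentwise.

### 3.2 Mixture updates

Let $(\mathcal F_t)$ be a filtration recording the history just before the $t$-th transition is sampled. The following are $\mathcal F_t$-measurable:

- the current estimate $\eta_t$ and the pair $s_t$ to be updated;
- a policy $\pi_t$;
- stepsizes $\alpha_t(s)\in[0,1]$, with $\alpha_t(s)=0$ for $s\ne s_t$.

Conditionally on $\mathcal F_t$, the algorithm draws $(r_t,x_t')\sim p(\cdot\mid s_t)$ and then $a_t'\sim\pi_t(\cdot\mid x_t')$. These draws are $\mathcal F_{t+1}$-measurable. It then sets

$$\widehat\eta_t=\Pi_{\mathcal C}(f_{r_t,\gamma})_\#\eta_t^{(x_t',a_t')},\qquad \eta_{t+1}^s=(1-\alpha_t(s))\,\eta_t^s+\alpha_t(s)\,\widehat\eta_t. \tag{2}$$

*Categorical policy evaluation* takes $\pi_t=\pi$ for all $t$. *Categorical Q-learning* takes $\pi_t$ to be greedy for the means $Q_t(s)=\int y\,\eta_t^s(\mathrm dy)$, with ties broken arbitrarily.

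This is Algorithm 2 of Rowland et al. (2018), with the usual measurability conventions made explicit. The pairs $s_t$ may, but need not, follow a single trajectory. Since (1) commutes with mixtures,

$$\mathbb E[\widehat\eta_t\mid\mathcal F_t]=(\Pi_{\mathcal C}\mathcal T^{\pi_t}\eta_t)^{s_t}. \tag{3}$$

## 4 CONVERGENCE ANALYSIS

We first choose a norm in which the projected operator is visibly a contraction. We then state the averaging inequality and the two convergence theorems.

### 4.1 Lipschitz test functions

**Definition 1.** For a finite signed measure $\nu$ on $I$ with total mass zero, let

$$\|\nu\|=\sup\{\nu(\phi):\ \phi:\mathbb R\to\mathbb R\text{ is 1-Lipschitz}\}.$$

For $\eta,\mu\in\mathscr P(I)^{\mathcal S}$, let $\|\eta-\mu\|_\infty=\max_s\|\eta^s-\mu^s\|$.

This is the Kantorovich norm, the dual form of the 1-Wasserstein distance, although we need no duality theorem. Any two probability measures on $I$ are at distance at most $z_K-z_1$. Convergence in this norm implies convergence in the Cramér distance.

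**Lemma 1.** *For $\mu,\nu\in\mathscr P(I)$, we have $\ell_2^2(\mu,\nu)\le\|\mu-\nu\|$.*

### 4.2 Projection as interpolation

Integrating a function $\phi$ against (1) gives

$$(\Pi_{\mathcal C}\nu)(\phi)=\nu(\overline\phi),\qquad\text{where }\ \overline\phi=\sum_{i=1}^K\phi(z_i)h_i. \tag{4}$$

The function $\overline\phi$ is the piecewise linear interpolant of $\phi$ on the grid, extended by constants outside $I$. Interpolation cannot increase a Lipschitz constant, and composition with $f_{r,\gamma}$ multiplies it by $\gamma$. This gives the next result.

**Proposition 1.** *For every policy $\pi$ and all $\eta,\mu\in\mathscr P(I)^{\mathcal S}$,*

$$\|\Pi_{\mathcal C}\mathcal T^\pi\eta-\Pi_{\mathcal C}\mathcal T^\pi\mu\|_\infty\le\gamma\|\eta-\mu\|_\infty.$$

*Hence $\Pi_{\mathcal C}\mathcal T^\pi$ has a unique fixed point $\eta_{\mathcal C}^\pi\in\mathcal P^{\mathcal S}$, and its iterates converge to $\eta_{\mathcal C}^\pi$ in $\overline\ell_2$ from every starting point.*

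In particular, $\eta_{\mathcal C}^\pi$ is the limit denoted $\eta_{\mathcal C}$ by Rowland et al. (2018).

### 4.3 Stochastic approximation

The sampling noise is handled entirely by the following lemma.

**Lemma 2 (Averaging inequality).** *Let $V$ be a real normed space. Let $(Y_t)$ be uniformly bounded random vectors in a fixed finite-dimensional subspace of $V$, with $Y_t$ measurable with respect to $\mathcal F_{t+1}$. Let $\alpha_t\in[0,1]$ be $\mathcal F_t$-measurable, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$ almost surely. If $u_0\in V$ and*

$$u_{t+1}=(1-\alpha_t)u_t+\alpha_tY_t,$$

*then almost surely*

$$\limsup_{t\to\infty}\|u_t\|\le\limsup_{t\to\infty}\big\|\mathbb E[Y_t\mid\mathcal F_t]\big\|.$$

#### 4.3.1 Convergence of categorical policy evaluation

**Theorem 1.** *Consider the updates (2), and assume that for every $s\in\mathcal S$:*

*(i) $\sum_t\alpha_t(s)=\infty$ and $\sum_t\alpha_t(s)^2<\infty$ almost surely;*

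*(ii) $\eta_0^s$ is a probability measure supported in $[z_1,z_K]$.*

*Let $\pi$ be a fixed policy, and suppose that almost surely $\pi_t=\pi$ for all sufficiently large $t$. This holds in particular for categorical policy evaluation. Then almost surely*

$$\|\eta_t-\eta_{\mathcal C}^\pi\|_\infty\to0\qquad\text{and}\qquad\overline\ell_2(\eta_t,\eta_{\mathcal C}^\pi)\to0.$$

This contains Theorem 1 of Rowland et al. (2018), where $\pi_t=\pi$ throughout and $\sum_t\alpha_t(s)^2$ is bounded by a constant.

The idea is to consider $L=\limsup_t\|\eta_t-\eta_{\mathcal C}^\pi\|_\infty$. By Proposition 1, the conditional mean of the target's error is asymptotically at most $\gamma L$ in norm. By Lemma 2, so is the error at every pair $s$. Hence $L\le\gamma L$.

#### 4.3.2 Convergence of categorical Q-learning

**Theorem 2.** *Run categorical Q-learning under assumptions (i) and (ii). Suppose that almost surely every unprojected target $(f_{r_t,\gamma})_\#\eta_t^{(x_t',a_t')}$ is supported in $[z_1,z_K]$, and that the optimal policy $\pi^*$ is unique. Then*

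$$\overline\ell_2(\eta_t,\eta_{\mathcal C}^{\pi^*})\to0\quad\text{almost surely},$$

*and $\pi^*$ is the greedy policy for $\eta_{\mathcal C}^{\pi^*}$.*

This contains Theorem 2 of Rowland et al. (2018). Applying Lemma 2 to the means gives $Q_t\to Q^*$. Thus $\pi_t=\pi^*$ eventually, and Theorem 1 applies as stated.

## 5 DISCUSSION

### 5.1 Comparison with earlier proofs

The table shows what each proof of the evaluation theorem requires, including the work inside the general theorems it invokes.

| Task | Rowland et al. (2018) | Bellemare et al. (2023) | This paper |
|---|---|---|---|
| Analyse the operator | Orthogonal projection, Cramér contraction, monotonicity | Orthogonal projection, Cramér contraction, Euclidean coordinates | The identity (4) |
| Remove the noise | Restarted noise recursions and a convergence theorem for them | Restarted noise recursions and a convergence theorem for them | One substitution, using (F1) |
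| Conclude | Two convergent envelope sequences, induction over random times | Shrinking error bounds, induction over random times | $L\le\gamma L$ |

For control there is a further saving. The time after which the greedy policy remains optimal need not be a stopping time, which is why Rowland et al. (2018) introduce a coupling. In Lemma 2, martingale convergence is applied from time zero, with each input centred at its actual conditional mean. The rest of the argument takes place on a fixed sample path, where finitely many terms cannot affect a limit superior. We therefore never condition on, or restart at, the time when the policy settles.

### 5.2 Scope

Like the original theorems, ours concern tabular mixture updates. They do not cover Kullback–Leibler gradient updates or function approximation. The Cramér geometry also remains useful for a separate question studied by Rowland et al. (2018): how far $\eta_{\mathcal C}^\pi$ lies from the true return distribution function.

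## 6 CONCLUSION

Almost-sure convergence of categorical policy evaluation and categorical Q-learning follows from one interpolation identity and one averaging inequality. The same inequality supplies the convergence of the expected returns, so the control theorem needs no separate stochastic approximation theory.

## APPENDIX: PROOFS OF RESULTS IN SECTION 4

### A.1 Proof of Lemma 1

The function $g=F_\nu-F_\mu$ vanishes outside $I$ and satisfies $|g|\le1$, so $\phi(y)=\int_{-\infty}^yg$ is 1-Lipschitz. Fubini's theorem gives $\mu(\phi)=\int g\,(1-F_\mu)$, and likewise for $\nu$. Hence

$$\ell_2^2(\mu,\nu)=\int g^2=(\mu-\nu)(\phi)\le\|\mu-\nu\|.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

Let $\phi$ be 1-Lipschitz. Its interpolant $\overline\phi$ is bounded, continuous and piecewise affine, and each of its slopes is either zero or a difference quotient of $\phi$. Thus $\overline\phi\circ f_{r,\gamma}$ is $\gamma$-Lipschitz for every $r$. By (4),

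$$(\Pi_{\mathcal C}\mathcal T^\pi\eta-\Pi_{\mathcal C}\mathcal T^\pi\mu)^s(\phi)=\mathbb E_s^\pi\big[(\eta^{S'}-\mu^{S'})(\overline\phi\circ f_{R,\gamma})\big]\le\gamma\|\eta-\mu\|_\infty.$$

Taking the supremum over $\phi$ and $s$ proves the inequality.

The operator $\Pi_{\mathcal C}\mathcal T^\pi$ maps every return distribution function into $\mathcal P^{\mathcal S}$, which is a finite product of simplices and hence complete. Banach's theorem and Lemma 1 give the remaining claims. $\blacksquare$

### A.3 Proof of Lemma 2

Put $m_t=\mathbb E[Y_t\mid\mathcal F_t]$. The series $\sum_t\alpha_t(Y_t-m_t)$ converges almost surely. Indeed, for each integer $n$, (F1) applies coordinatewise once the $t$-th term is multiplied by the $\mathcal F_t$-measurable indicator of $\{\sum_{k\le t}\alpha_k^2\le n\}$. On almost every path, there is an $n$ for which all these indicators equal one.

Fix a path on which the series converges and $\sum_t\alpha_t=\infty$. Define

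$$\rho_t=\sum_{k\ge t}\alpha_k(Y_k-m_k),\qquad v_t=u_t+\rho_t.$$

Then $\rho_t\to0$. Since $\rho_{t+1}=\rho_t-\alpha_t(Y_t-m_t)$, the recursion becomes

$$v_{t+1}=(1-\alpha_t)v_t+\alpha_t(m_t+\rho_t).$$

Let $c>\limsup_t\|m_t\|$, and choose $N$ such that $\|m_t+\rho_t\|\le c$ for all $t\ge N$. For these $t$, the triangle inequality gives

$$\|v_{t+1}\|-c\le(1-\alpha_t)\big(\|v_t\|-c\big).$$

Since $0\le\prod_{k=N}^t(1-\alpha_k)\le\exp(-\sum_{k=N}^t\alpha_k)\to0$, iterating yields

$$\limsup_t\|u_t\|=\limsup_t\|v_t\|\le c.$$

Now let $c$ decrease to $\limsup_t\|m_t\|$. $\blacksquare$

### A.4 Proof of Theorem 1

By (ii) and (2), every $\eta_t^s$ lies in $\mathscr P(I)$, so $L=\limsup_t\|\eta_t-\eta_{\mathcal C}^\pi\|_\infty$ is finite.

Put $Y_t=\widehat\eta_t-(\eta_{\mathcal C}^\pi)^{s_t}$. These vectors are uniformly bounded, and lie in the finite-dimensional space of mass-zero measures on the grid. Because $\alpha_t(s)=0$ unless $s=s_t$, the error $u_t^s=\eta_t^s-(\eta_{\mathcal C}^\pi)^s$ satisfies

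$$u_{t+1}^s=(1-\alpha_t(s))\,u_t^s+\alpha_t(s)\,Y_t$$

for every $s$. Whenever $\pi_t=\pi$, and so for all large $t$, equation (3) and Proposition 1 give

$$\big\|\mathbb E[Y_t\mid\mathcal F_t]\big\|=\big\|(\Pi_{\mathcal C}\mathcal T^\pi\eta_t-\Pi_{\mathcal C}\mathcal T^\pi\eta_{\mathcal C}^\pi)^{s_t}\big\|\le\gamma\|\eta_t-\eta_{\mathcal C}^\pi\|_\infty.$$

Applying Lemma 2 to each of the finitely many pairs $s$, we obtain, almost surely,

$$L=\max_s\limsup_t\|u_t^s\|\le\limsup_t\big\|\mathbb E[Y_t\mid\mathcal F_t]\big\|\le\gamma L.$$

Hence $L=0$. Lemma 1 gives convergence in $\overline\ell_2$. $\blacksquare$

### A.5 Proof of Theorem 2

The identity function agrees with its interpolant on $I$. By (4) and the support assumption, the mean of $\widehat\eta_t$ is therefore

$$y_t=r_t+\gamma\max_aQ_t(x_t',a).$$

Both $y_t$ and the values of $Q_t$ lie in $I$, so the rewards $r_t$ are bounded by a constant. By (i), each pair $s$ is selected with positive probability at some time. Its reward law is thus bounded, and (F2) applies.

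Put $Y_t=y_t-Q^*(s_t)$, which is uniformly bounded. Taking means in (2) gives, for every $s$,

$$Q_{t+1}(s)-Q^*(s)=(1-\alpha_t(s))\big(Q_t(s)-Q^*(s)\big)+\alpha_t(s)\,Y_t.$$

By the equation in (F2),

$$\big|\mathbb E[Y_t\mid\mathcal F_t]\big|=\gamma\,\Big|\mathbb E\big[\max_aQ_t(x_t',a)-\max_aQ^*(x_t',a)\bigm|\mathcal F_t\big]\Big|\le\gamma\max_s|Q_t(s)-Q^*(s)|.$$

Lemma 2 with $V=\mathbb R$ now shows that the finite quantity $L'=\limsup_t\max_s|Q_t(s)-Q^*(s)|$ satisfies $L'\le\gamma L'$ almost surely. Thus $Q_t\to Q^*$ almost surely.

Every policy that is greedy for $Q^*$ is optimal. Uniqueness of $\pi^*$ therefore forces each $Q^*(x,\cdot)$ to have a single maximiser, which $\pi^*$ selects. Since $\mathcal S$ is finite and $Q_t\to Q^*$, almost surely $\pi_t=\pi^*$ for all large $t$. Theorem 1 then gives $\eta_t\to\eta_{\mathcal C}^{\pi^*}$ almost surely, both in $\|\cdot\|_\infty$ and in $\overline\ell_2$.

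Finally, the identity function is 1-Lipschitz, so the mean of $(\eta_{\mathcal C}^{\pi^*})^s$ is $\lim_tQ_t(s)=Q^*(s)$. The greedy policy for $\eta_{\mathcal C}^{\pi^*}$ is therefore $\pi^*$. $\blacksquare$
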